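\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\title{Width-Free Generalization of Adversarial Training\\ under Spectral Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks (DNNs) trained on adversarial examples can generalize poorly. Farnia, Zhang and Tse bounded the generalization error of DNNs with smooth activations under three gradient-based attacks. Their bounds grow with the square root of the width, and two of them assume that the loss gradient is bounded away from zero near all data. We remove the width, the input dimension and this assumption, at the same rate in the margin and, up to a logarithm, in the sample size. The result also covers the worst-case Euclidean attack. A second bound shows that at fixed depth the spectral norms alone guarantee generalization under all four attacks. We prove a lower bound for the one-step attack that matches in the sample size, the margin and the gradient norm. For the multi-step attack we prove that exponential dependence on the number of steps is necessary in a width-free bound. The same example disproves the earlier multi-step bound as stated.
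\end{abstract}

\section{Introduction}
Small perturbations of the input can change the prediction of a DNN. The usual defense is to train on perturbed samples, produced by the fast gradient method (FGM) \cite{gss}, the projected gradient method (PGM) \cite{madry} or Wasserstein risk minimization (WRM) \cite{sinha}. The resulting networks often resist these attacks much better on training data than on test data.

Farnia, Zhang and Tse \cite{fzt} proposed spectral normalization as a remedy and supported it with a margin bound for each attack. For depth $d$ and width $h$, their complexity term is $d^2h\log(dh)$ times a function of the spectral and Frobenius norms. It therefore diverges with the width even when all these norms are fixed. Later bounds for the worst-case attack retain a power of the width or input dimension \cite{xsl,xfsl,mlk}, or use entrywise $\ell_1$ norms \cite{xsls}, which can be $h$ times the Frobenius norms.

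In this work we show that, for the networks and losses of \cite{fzt}, the width is not needed. The proof covers a network together with its Jacobian on a ball around each sample, up to a rotation of that ball. Euclidean attacks commute with rotations, so one cover serves all of them. Our contributions are:
\begin{enumerate}
\item Margin bounds for FGM, PGM, WRM and the worst-case attack that are free of the hidden widths and input dimension, with no assumption on gradient norms,
\item A bound for the same attacks that involves no matrix norm other than the spectral norm,
\item A matching lower bound for FGM and an exponential lower bound for PGM, which shows that \cite[Theorem 3]{fzt} requires a correction.
\end{enumerate}

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the standard basis vectors and $\odot$ for the entrywise product. The letters $C,c$ denote positive absolute constants. We adopt the usual measurability conventions for suprema over function classes.

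\subsection{Networks and margins}
We observe $n\ge2$ i.i.d.\ samples $(x_i,y_i)$ from a distribution with $\|x\|\le B$ and $y\in\{1,\dots,m\}$. The architecture is fixed, $d\ge2$, and
\[
f_w(x)=W_d\,\sigma(W_{d-1}\cdots\sigma(W_1x))\in\mathbb R^m
\]
with nonzero matrices $W_k$. Let $h$ be the largest dimension of any $W_k$. As in \cite{fzt}, we assume that $\sigma(0)=0$ and that $\sigma$, $\sigma'$, the training loss $\ell(\cdot,y)$ and its gradient are all $1$-Lipschitz. The activations ELU and tanh qualify. The margin $\cM(z,y)=z[y]-\max_{j\ne y}z[j]$ is $2$-Lipschitz in $z$. Put
\[
P_k=\prod_{i\le k}\|W_i\|,\qquad P=P_d,\qquad
S=\sum_{k=1}^d\frac{\|W_k\|_F^2}{\|W_k\|^2},\qquad
\Lambda=P\sum_{k=1}^dP_k .
\]
The network is $P$-Lipschitz. The gradient $\nabla_x\ell(f_w(x),y)$ has norm at most $P$ and is $\Lambda$-Lipschitz \cite[Lemma 7]{fzt}. Indeed, it is a product of the transposed weight matrices and $d$ further factors of norm at most one, of which the $k$th is $P_k$-Lipschitz in $x$.

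\subsection{Adversarial attacks}
For a sample $(x,y)$ let $G(\delta)=\nabla_\delta\ell(f_w(x+\delta),y)$. Let $\nu(g)=g/\|g\|$, with $\nu(0)=0$. Each attack returns a perturbation $\delta_w$.
\begin{enumerate}
\item \textbf{FGM}: $\delta_w=\epsilon\,\nu(G(0))$.
\item \textbf{PGM}: $\delta_w=\delta^r$, where $\delta^0=0$ and $\delta^{i+1}$ is the projection of $\delta^i+\alpha\nu(G(\delta^i))$ onto $\{\|\delta\|\le\epsilon\}$.
\item \textbf{WRM}: $\delta_w$ maximizes $\ell(f_w(x+\delta),y)-\frac\lambda2\|\delta\|^2$. As in \cite{fzt}, only networks with $\Lambda<\lambda$ are considered. The maximizer satisfies $\lambda\delta_w=G(\delta_w)$, so $\|\delta_w\|\le P/\lambda$.
\item \textbf{Worst case}: $\delta_w$ minimizes $\cM(f_w(x+\delta),y)$ over $\|\delta\|\le\epsilon$.
\end{enumerate}
We assign to each attack a radius $R$ and a gain $K$, where $\kappa>0$ is a free parameter:
\[
\begin{array}{c|cccc}
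 &\text{FGM}&\text{PGM}&\text{WRM}&\text{worst case}\\ \hline
R&B+\epsilon&B+\epsilon&B+P/\lambda&B+\epsilon\\
K&2\epsilon/\kappa&\bigl((1+2\alpha\Lambda/\kappa)^r-1\bigr)/\Lambda&1/(\lambda-\Lambda)&0
\end{array}
\]
Finally, let
\[
\cA=1+K\Bigl(\Lambda+\frac PR\Bigr),\qquad
\zeta=1+\sum_{k=1}^{d-1}RP_k,\qquad \Pi=\prod_{k=1}^{d-1}(1+RP_k).
\]
These three quantities depend on the weights only through their spectral norms.

\subsection{Adversarial margin losses}
Let $L_\gamma(f_w)=\Pr\bigl(\cM(f_w(x+\delta_w),y)\le\gamma\bigr)$, and let $\widehat L_\gamma$ be its empirical version. For FGM and PGM, let $\widehat L_{\gamma,\kappa}$ be the fraction of training samples on which the attacked margin is at most $\gamma$ or some gradient used by the attack has norm below $\kappa$. For the other two attacks put $\widehat L_{\gamma,\kappa}=\widehat L_\gamma$.

The FGM and PGM bounds of \cite{fzt} assume that the gradient has norm at least $\kappa$ at every point within distance $\epsilon$ of the support. Under that assumption $\widehat L_{\gamma,\kappa}=\widehat L_\gamma$. In general, $\widehat L_{\gamma,\kappa}$ is computed by running the attack on the training set.

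\section{Width-free adversarial generalization bounds}
\begin{thm}\label{thm:main}
Fix one of the four attacks and $\eta\in(0,1)$. With probability at least $1-\eta$, simultaneously for all $w$ and all $\gamma,\kappa>0$,
\[
L_0(f_w)\le\widehat L_{\gamma,\kappa}(f_w)+C\sqrt{\frac{R^2H\,\Phi}{\gamma^2n}+\frac{\Delta}{n}},
\]
where $\Phi=P^2\cA^2S$, $\ \Delta=\log\frac1\eta+\sum_{k}\log\bigl(2+d^2\bigl|\log\|W_k\|\bigr|\bigr)$, and
\[
H=\min\bigl\{\,d^2h,\quad d\,\zeta^4(S+m+\log n),\quad d\,\Pi^4(2^dm+\log n)\,\bigr\}.
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The FGM and WRM bounds of \cite{fzt} have this form, with $d^2h\log(dh)$ in place of $H$ and, up to a constant, $1+K\Lambda$ in place of $\cA$. For WRM we always have $\cA\le2(1+K\Lambda)$. For FGM this holds whenever $R\sum_kP_k\ge1$. The extra term $P/R$ also arises in their proof, as $1/B$, and is dropped from their statement. Our PGM gain differs from theirs for the reason given in Section \ref{sec:lower}. The term $\Delta$ replaces their logarithmic term and their assumption that the layers have comparable norms.

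The first entry of $H$ ensures that it never exceeds the earlier factor. The second is width-free and polynomial in $d$, $S$, $m$ and the products $RP_k$. The third is exponential in the depth, but for fixed depth, class count, radius and spectral norms it is $O(\log n)$. In that regime the earlier rate $\sqrt{Sh\log h/(\gamma^2n)}$ becomes $\sqrt{S\log n/(\gamma^2n)}$.

At the price of a higher power of the margin, the Frobenius norms can be removed too.

\begin{thm}\label{thm:spec}
Fix one of the four attacks and $\eta\in(0,1)$. With probability at least $1-\eta$, simultaneously for all $w$ and all $\gamma,\kappa>0$,
\[
L_0(f_w)\le\widehat L_{\gamma,\kappa}(f_w)+C\sqrt{\frac{d\,2^dm\,(2^dm+\log n)\,\Pi^8\,(RP\cA)^4}{\gamma^4n}+\frac\Delta n}.
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Thus the only matrix norms in Theorem \ref{thm:spec} are those that spectral normalization controls. We do not know whether its exponent $4$ can be lowered.

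\section{Covering smooth networks up to a rotation}\label{sec:cover}
Fix $Z_1,\dots,Z_{d-1}>0$ and let $\sigma_k(z)=\sigma(Z_kz)/Z_k$. This function is $1$-Lipschitz and has a $Z_k$-Lipschitz derivative. A \emph{normalized network} $F$ consists of matrices with $\|V_k\|\le1$ and computes
\[
z_1=V_1x,\qquad z_{k+1}=V_{k+1}\sigma_k(z_k),\qquad F(x)=z_d .
\]
Its Jacobian is denoted by $JF$. In this section and in Appendix \ref{app:cover}, $\zeta=1+\sum_kZ_k$ and $\Pi=\prod_k(1+Z_k)$.

\begin{thm}\label{thm:cover}
Let $\bar S\ge d$, $\xi\in(0,1]$ and $\varrho\in[0,1]$, and let $x_1,\dots,x_{2n}$ have norm at most $1-\varrho$. The normalized networks with $\sum_k\|V_k\|_F^2\le\bar S$ can be partitioned into $\cN$ cells with the following property. For any $F,\tilde F$ in one cell there is an orthogonal matrix $O$ such that, for all $i$ and all $\|\delta\|\le\varrho$,
\begin{equation}\label{eq:close}
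\|F(x_i+\delta)-\tilde F(x_i+O\delta)\|\le\xi,\qquad
\|JF(x_i+\delta)-J\tilde F(x_i+O\delta)\,O\|\le\zeta\xi .
\end{equation}
One can achieve $\log\cN\le Cd^2h\bar S/\xi^2$. For either $(\Gamma,q)=(\zeta,\bar S+m)$ or $(\Gamma,q)=(\Pi,2^dm)$, one can also achieve
\begin{equation}\label{eq:entropy}
\log\cN\le C\,\frac{d\,\Gamma^4}{\xi^2}\,\min\Bigl\{\bar S,\frac{q\Gamma^4}{\xi^2}\Bigr\}\Bigl(q+\log\frac{n\Gamma}\xi\Bigr).
\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{app:cover}.
\end{proof}

The proof splits each activation into its tangent at zero and a remainder, and absorbs the tangents into products of weight matrices. By smoothness, the remainders are bounded in $\ell_1$. Their influence on the output is controlled by weights, one per hidden unit, whose squares sum to at most $q$. The attacker can still probe every input direction, and the rotation deals with this. It puts the linear map from the input to the units in triangular form, so that influential units see only a few coordinates.

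\section{Lower bounds for gradient-based attacks}\label{sec:lower}
Here $\sigma$ is ELU, $m=2$, $B=5$, $\epsilon=1$, and $\ell$ is half the softmax cross-entropy. These choices satisfy our assumptions. A \emph{$\kappa$-regular problem} is a distribution together with a finite family of networks such that $1\le\|W_k\|\le\|W_k\|_F\le C$ in every layer, and $\|\nabla_x\ell(f_w(x),y)\|\ge\kappa$ for both labels and all $x$ within distance $\epsilon$ of the support. Such a problem satisfies all hypotheses of \cite[Theorems 2 and 3]{fzt}. Its \emph{gap} is $\E\max_w\bigl(L_0(f_w)-\widehat L_\gamma(f_w)\bigr)$.

\begin{thm}\label{thm:fgm}
For all $0<\gamma,\kappa\le c$ there is a $\kappa$-regular problem with $d=2$ and five hidden units whose FGM gap is at least $c\min\{1,1/(\gamma\kappa\sqrt n)\}$ for every $n$.
\end{thm}
\begin{proof}
See Appendix \ref{app:fgm}.
\end{proof}

For these problems Theorem \ref{thm:main} gives $O(\sqrt{\log n}/(\gamma\kappa\sqrt n))$. It is therefore optimal jointly in $n$, $\gamma$ and $\kappa$, up to $\sqrt{\log n}$.

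\begin{thm}\label{thm:pgm}
Let $0<\gamma,\kappa\le c$, $0<\alpha\le1$, $r\ge1+\lceil1/\alpha\rceil$ and $\mu=c\alpha/\kappa$. For every integer $k\ge4$ with
\[
k^3\le\mu(1+\mu)^{\,r-1-\lceil1/\alpha\rceil},
\]
there is a $\kappa$-regular problem with $d=3$ and $h=2k+3$ whose PGM gap is at least $c\min\{1,k/\sqrt n\}$ for every $n$.
\end{thm}
\begin{proof}
See Appendix \ref{app:pgm}.
\end{proof}

With $\gamma,\kappa,\alpha$ and all norms fixed, the gap can thus stay constant until $n=e^{\Omega(r)}$, while Theorem \ref{thm:main} shows that $e^{O(r)}$ samples suffice. On the same problems the worst-case attack has gap $O(\sqrt{\log n/n})$. Bounds for the worst-case attack therefore do not transfer to gradient-based attacks.

Theorem 3 of \cite{fzt} has powers of $2\alpha\Lambda/\kappa$ where we have powers of $1+2\alpha\Lambda/\kappa$, and in that form it is false. Fix $\gamma=\kappa=c$ and a constant $\alpha$ with $2\alpha\Lambda/\kappa\le\frac12$. Take $r=\Theta(\log k)$ large enough for Theorem \ref{thm:pgm}, and $n=k^2$. Their bound with $\eta=1/n$ would give a gap of $O(\sqrt{\log k/k})$, whereas the gap is at least $c$. The induction in their Lemma 6 omits the distance between the previous iterates.

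\section{Related Works}
The closest work is \cite{fzt}, which extends the PAC-Bayes bound of \cite{nbs}. Our Lemma \ref{lem:attack} follows its perturbation analysis of the three attacks, with the PGM recursion corrected. Gao and Wang \cite{gw} treat the fast gradient sign attack under a similar gradient assumption. Checking a stability condition on the training set alone, as $\widehat L_{\gamma,\kappa}$ does, is an idea used in the non-adversarial setting by Nagarajan and Kolter \cite{nk}.

For the worst-case attack, Xiao, Sun and Luo \cite{xsl} obtain the complexity term $R^2d^2h\log(dh)P^2S/\gamma^2$, stated for ReLU. We use their observation that uniformly close networks have close worst-case margins. The bounds of \cite{xfsl} and \cite{mlk} have polynomial factors in the width and the input dimension, respectively. The bound of \cite{xsls} has only logarithmic explicit dependence on dimensions, but uses entrywise $\ell_1$ norms. The $h\times h$ matrix with all entries $1/h$ has $\ell_1$ norm $h$ and Frobenius norm one. These works allow ReLU and non-Euclidean attacks, which ours does not. For $\ell_\infty$ attacks some dependence on the dimension is unavoidable \cite{yrb}.

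Without an adversary, size-independent bounds appear in \cite{grs,recent}. Smoothness is known to help in that setting. Daniely and Granot \cite{dg} use it for fixed-depth networks with Frobenius and spectral constraints. Vardi, Shamir and Srebro \cite{vss} show that spectral norms suffice for one hidden layer with very smooth activations. Magen and Shamir \cite{ms} treat one hidden layer when the activation has a Lipschitz derivative. These results concern function values at the samples, while an attack depends on values and gradients at points that move with the network.

\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:cover}}\label{app:cover}
We quote the dual Sudakov inequality of Pajor and Tomczak-Jaegermann.

\begin{lemma}[{\cite[Section 3.3]{lt}}]\label{lem:sud}
Let $\|\cdot\|_*$ be a seminorm on a finite-dimensional Euclidean space with standard Gaussian vector $g$. The Euclidean ball of radius $a$ can be partitioned into at most $\exp\bigl(Ca^2(\E\|g\|_*)^2/\tau^2\bigr)$ sets of $\|\cdot\|_*$-diameter at most $\tau$.
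\end{lemma}

We also use two standard Gaussian estimates. An $a\times b$ standard Gaussian matrix has expected squared spectral norm at most $C(a+b)$. The expected maximum of $M$ $1$-Lipschitz functions of $g$ exceeds their largest mean by at most $\sqrt{2\log M}$.

\paragraph{Separating the linear part.}
Let $\beta=\sigma'(0)\in[-1,1]$ and $\rho_k(z)=\sigma_k(z)-\beta z$, so that $|\rho_k'(z)|\le Z_k|z|$. For $\|x\|\le1$ we have $\|z_k\|\le1$, and hence
\begin{equation}\label{eq:rem}
\|\rho_k(z_k)\|_1\le Z_k,\qquad\|\rho_k'(z_k)\|\le Z_k .
\end{equation}
For $0\le l<k\le d$ define $A_{kl}=\beta^{k-l-1}V_k\cdots V_{l+1}$, with $\beta^0=1$. Then $\|A_{kl}\|\le1$ and $\|A_{kl}\|_F\le\|V_k\|_F$. By induction on $k$,
\begin{equation}\label{eq:fwd}
z_k=A_{k0}x+\sum_{1\le l<k}A_{kl}\,\rho_l(z_l).
\end{equation}
Given a unit vector $\theta_d\in\mathbb R^m$, define $v_{d-1}=V_d^T\theta_d$ and $v_{l-1}=V_l^T(\sigma_l'(z_l)\odot v_l)$. Then $\|v_l\|\le1$ and $v_0=JF(x)^T\theta_d$. With $\theta_l=\rho_l'(z_l)\odot v_l$ for $1\le l<d$, we have $v_{l-1}=V_l^T(\beta v_l+\theta_l)$, and so
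\begin{equation}\label{eq:bwd}
v_l=\sum_{k>l}A_{kl}^T\theta_k\qquad(0\le l<d).
\end{equation}

\paragraph{Weights for the units.}
We define diagonal matrices $D_1,\dots,D_d$, with entries $D_l[j]$, that depend on the network but not on the input. Set $D_d=I_m$. For $l=d-1,\dots,1$ set
\begin{align*}
&\text{Case I, }(\Gamma,q)=(\zeta,\bar S+m):&D_l[j]&=\|V_{l+1}e_j\|,&\mu_l&=1;\\
&\text{Case II, }(\Gamma,q)=(\Pi,2^dm):&D_l[j]&=\max_{k>l}\|D_kA_{kl}e_j\|,&\mu_l&=\prod_{l<k<d}(1+Z_k).
\end{align*}
In both cases $\Gamma=1+\sum_{l=1}^{d-1}\mu_lZ_l\ge\zeta$ and $q\ge d$.

\begin{lemma}\label{lem:weights}
In both cases the following hold.
\begin{enumerate}
\item[(i)] $0\le D_k[j]\le1$, $\ \sum_k\|D_k\|_F^2\le q$, and $\|D_kA_{kl}e_j\|\le D_l[j]$ for $1\le l<k\le d$.
\item[(ii)] For $\|x\|\le1$ and any unit $\theta_d$, we have $|v_l[j]|\le\mu_lD_l[j]$ for $1\le l<d$. Moreover $\theta_k=D_k\phi_k$ for vectors with $\sum_{k=1}^d\|\phi_k\|\le\Gamma$.
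\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate except for the Frobenius bound in Case II. There
\[
\|D_l\|_F^2\le\sum_{k>l}\|D_kA_{kl}\|_F^2\le\sum_{k>l}\|D_k\|_F^2 ,
\]
so the sum starts at $m$ and at most doubles with each layer.

For (ii), take $\phi_d=\theta_d$. By (\ref{eq:rem}), the bound on $v_l$ implies $\theta_l=D_l\phi_l$ with $\|\phi_l\|\le\mu_lZ_l$. It therefore suffices to bound $v_l$. In Case I, $v_l$ is $V_{l+1}^T$ applied to a vector of norm at most one, which gives the bound. In Case II, downward induction, (\ref{eq:bwd}) and (i) give
\[
|v_l[j]|\le\sum_{k>l}\|D_kA_{kl}e_j\|\,\|\phi_k\|\le D_l[j]\Bigl(1+\sum_{l<k<d}\mu_kZ_k\Bigr)=\mu_lD_l[j].\qedhere
\]
\end{proof}

The next lemma compares two networks. Tildes mark the quantities of the second network, evaluated at its own input.

\begin{lemma}\label{lem:compare}
Let $\|x\|,\|\tilde x\|\le1$ and let $O$ be orthogonal. Suppose that for every $k$, both choices $D\in\{D_k,\tilde D_k\}$, every $1\le l<k$ and every $j$,
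\begin{equation}\label{eq:hyp}
\|D(\tilde A_{kl}-A_{kl})e_j\|\le t,\qquad
\|D(\tilde A_{k0}\tilde x-A_{k0}x)\|\le t,\qquad
\|D(\tilde A_{k0}O-A_{k0})\|\le t .
\end{equation}
Then $\|F(x)-\tilde F(\tilde x)\|\le\zeta\Gamma t$ and $\|JF(x)-J\tilde F(\tilde x)O\|\le\zeta\Gamma^2t$.
\end{lemma}
\begin{proof}
\emph{Values.} Let $u_k=\tilde z_k-z_k$ and
\[
p_k=\tilde A_{k0}\tilde x-A_{k0}x+\sum_{1\le l<k}(\tilde A_{kl}-A_{kl})\rho_l(\tilde z_l).
\]
By (\ref{eq:hyp}) and the $\ell_1$ bound in (\ref{eq:rem}), $\|D_kp_k\|\le\zeta t$. Let $T_l$ be the diagonal matrix with diagonal $\int_0^1\rho_l'(z_l+su_l)\,ds$. Then $\rho_l(\tilde z_l)-\rho_l(z_l)=T_lu_l$ and $\|\beta I+T_l\|\le1$. Also $\|T_l\|_F\le Z_l$, because the segment of integration lies in the unit ball. By (\ref{eq:fwd}),
\[
u_k=p_k+\sum_{1\le l<k}A_{kl}T_lu_l .
\]
We claim that
\begin{equation}\label{eq:u}
\|D_ku_k\|\le\zeta\Gamma t\qquad(1\le k\le d).
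\end{equation}
In Case II, Lemma \ref{lem:weights}(i) and Cauchy--Schwarz give
\[
\|D_kA_{kl}T_lu_l\|\le\sum_jD_l[j]\,|T_l[j]|\,|u_l[j]|\le Z_l\|D_lu_l\|.
\]
Induction then yields $\|D_ku_k\|\le\zeta t\prod_{l<k}(1+Z_l)$.

In Case I put $u_k^\circ=u_k-p_k$. Then $u_1^\circ=0$ and
\[
u_{k+1}^\circ=V_{k+1}(\beta u_k^\circ+T_ku_k)=V_{k+1}(\beta I+T_k)u_k^\circ+V_{k+1}T_kp_k .
\]
The same Cauchy--Schwarz step bounds the norm of the last term by $Z_k\|D_kp_k\|$. Hence $\|u_k^\circ\|\le(\zeta-1)\zeta t$ and $\|D_ku_k\|\le\zeta^2t$. This proves (\ref{eq:u}), and $k=d$ gives the first assertion.

\emph{Jacobians.} Use the same unit vector $\theta_d$ for both networks, and define $v_l^\circ=\sum_{k>l}A_{kl}^T\tilde\theta_k$. Since $\tilde\theta_k=\tilde D_k\tilde\phi_k$ with $\sum_k\|\tilde\phi_k\|\le\Gamma$, equations (\ref{eq:bwd}) and (\ref{eq:hyp}) give
\begin{equation}\label{eq:v}
\|\tilde v_l-v_l^\circ\|_\infty\le\Gamma t\quad(l\ge1),\qquad\|O^T\tilde v_0-v_0^\circ\|\le\Gamma t .
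\end{equation}
We have $v_{d-1}^\circ=v_{d-1}$ and $v_{l-1}^\circ=V_l^T(\beta v_l^\circ+\tilde\theta_l)$. Therefore
\[
v_{l-1}^\circ-v_{l-1}=V_l^T\Bigl[\sigma_l'(\tilde z_l)\odot(v_l^\circ-v_l)+\bigl(\sigma_l'(\tilde z_l)-\sigma_l'(z_l)\bigr)\odot v_l+\rho_l'(\tilde z_l)\odot(\tilde v_l-v_l^\circ)\Bigr].
\]
The first term in the bracket has norm at most $\|v_l^\circ-v_l\|$. The second has norm at most $Z_l\mu_l\|D_lu_l\|$, by Lemma \ref{lem:weights}(ii). The third has norm at most $Z_l\Gamma t$, by (\ref{eq:rem}) and (\ref{eq:v}). Summing over $l$ and using (\ref{eq:u}),
\[
\|O^T\tilde v_0-v_0\|\le\Gamma t+(\Gamma-1)\zeta\Gamma t+(\zeta-1)\Gamma t=\zeta\Gamma^2t .
\]
Taking the supremum over $\theta_d$ gives the second assertion.
\end{proof}

We now construct the partition for (\ref{eq:entropy}). Put $\tau=\xi/(4\Gamma^2)$ and $N=q/\tau^2$.

\paragraph{Step 1: rounding the weights.}
Permute the units of each hidden layer so that $D_l[j]$ is nonincreasing in $j$. This does not change $F$. Round every entry of $D_k$ down to a multiple of $\tau$, call the result $\hat D_k$, and let $\mathcal I_k$ index its nonzero entries. By Lemma \ref{lem:weights}(i), $\sum_k|\mathcal I_k|\le N$. Each $\hat D_k$ is determined by the number of entries at each of at most $1/\tau$ positive levels. So there are at most $(N+1)^{d/\tau}$ possible tuples $(\hat D_k)$. We first partition by this tuple, and now fix it.

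\paragraph{Step 2: coordinates.}
Stack the rows $\mathcal I_k$ of $A_{k0}$, over all $k$, into one matrix $A$. Order the rows, in a way that depends only on the fixed tuple, so that their rounded weights are $a_1\ge a_2\ge\cdots$. Let $\hat D=\operatorname{diag}(a_i)$. By QR factorization there is an orthogonal $Q$ such that $L=AQ$ is lower triangular, meaning that $L[i,j]=0$ for $j>i$. For $1\le l<k$ let $E_{kl}$ be $A_{kl}$ with all entries outside $\mathcal I_k\times\mathcal I_l$ set to zero.

Regard $\psi=((E_{kl}),A,L)$ as a vector in the Euclidean space of its free entries. Since $\|L\|_F=\|A\|_F$, $\|A_{kl}\|_F\le\|V_k\|_F$, and every row of $A_{kl}$ has norm at most one,
\begin{equation}\label{eq:rad}
\|\psi\|^2\le2d\min\{\bar S,N\}.
\end{equation}
On this space define the seminorm
\[
\|\psi\|_*=\max\Bigl\{\max_{k,l,\;j\in\mathcal I_l}\|\hat D_kE_{kl}e_j\|,\ \max_{i\le2n}\|\hat DAx_i\|,\ \|\hat DL\|\Bigr\}.
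\]

\paragraph{Step 3: counting cells.}
Let the free entries of $\psi$ be independent standard Gaussians. The first two maxima involve at most $dN+2n$ functions, each $1$-Lipschitz with second moment at most $q$.

For the last term, split $L$ into blocks $L_s$ of rows $2^s\le i<2^{s+1}$, for $s\ge0$. The block $L_s$ is supported on its first $2^{s+1}$ columns. By Jensen's inequality, filling its zero entries in those columns with independent Gaussians can only increase $\E\|L_s\|^2$. So $\E\|L_s\|^2\le C2^s$. Since the $a_i$ are nonincreasing,
\[
\E\|\hat DL\|^2\le\sum_sa_{2^s}^2\,\E\|L_s\|^2\le C\sum_s2^sa_{2^s}^2\le2C\sum_ia_i^2\le2Cq .
\]
As $d\le q$, we obtain $(\E\|\psi\|_*)^2\le C(q+\log(n\Gamma/\xi))$. Apply Lemma \ref{lem:sud} to the ball (\ref{eq:rad}), with diameter $\tau$. The resulting count satisfies (\ref{eq:entropy}), which also absorbs the term $d\tau^{-1}\log(N+1)$ from Step 1.

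\paragraph{Step 4: networks in one cell.}
Let $F,\tilde F$ lie in one cell, so that $\|\tilde\psi-\psi\|_*\le\tau$. Put $O=\tilde QQ^T$, $x=x_i+\delta$ and $\tilde x=x_i+O\delta$. Then
\[
\tilde AO-A=(\tilde L-L)Q^T,\qquad\tilde A\tilde x-Ax=(\tilde A-A)x_i+(\tilde AO-A)\delta .
\]
So with $D=\hat D_k$, the second and third quantities in (\ref{eq:hyp}) are at most $2\tau$. The first is at most $\tau$ if $j\in\mathcal I_l$. If $j\notin\mathcal I_l$, Lemma \ref{lem:weights}(i) bounds it by $D_l[j]+\tilde D_l[j]\le2\tau$.

In all three quantities $D$ multiplies an object of norm at most $2$. Replacing $\hat D_k$ by $D_k$ or $\tilde D_k$ therefore adds at most $2\tau$. Hence (\ref{eq:hyp}) holds with $t=4\tau=\xi/\Gamma^2$, and Lemma \ref{lem:compare} gives (\ref{eq:close}).

\paragraph{The bound involving $h$.}
Apply Lemma \ref{lem:sud} directly to $(V_1,\dots,V_d)$, with radius $\sqrt{\bar S}$, diameter $\xi$ and norm $\sum_k\|V_k\|$. The Gaussian mean of this norm is at most $Cd\sqrt h$, which gives the stated count. Take $O=I$. Within a cell, $\|z_k-\tilde z_k\|\le\sum_{l\le k}\|V_l-\tilde V_l\|\le\xi$. The Jacobian is a product of the contractions $V_k$ and $\operatorname{diag}\sigma_k'(z_k)$, so it changes by at most $\xi+\sum_kZ_k\xi=\zeta\xi$. \qed

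\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:spec}}\label{app:main}
We first show that closeness up to a rotation preserves the attacked margin.

\begin{lemma}\label{lem:attack}
Fix $(x,y)$, networks $w,\tilde w$ and an orthogonal $O$. Let $\bar\epsilon=\epsilon$, or for WRM let $\bar\epsilon\ge\max\{P,\tilde P\}/\lambda$. Put $\tilde G(\delta)=\nabla_\delta\ell(f_{\tilde w}(x+O\delta),y)$. Suppose that for all $\|\delta\|\le\bar\epsilon$,
\[
\|f_w(x+\delta)-f_{\tilde w}(x+O\delta)\|\le a,\qquad\|G(\delta)-\tilde G(\delta)\|\le b .
\]
For FGM and PGM, suppose also that the gradients used in attacking $w$ have norm at least $\kappa$. Then the two attacked margins differ by at most $2(a+PKb)$, where $P$ and $K$ refer to $w$.
\end{lemma}
\begin{proof}
For the worst-case attack this holds because $O$ preserves the ball. The other attacks commute with rotations, so $\tilde\delta=O^T\delta_{\tilde w}$ is the output of the attack run with $\tilde G$. Since $f_w$ is $P$-Lipschitz and the margin is $2$-Lipschitz, it suffices to show that $\|\delta_w-\tilde\delta\|\le Kb$.

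If $\|g\|\ge\kappa$, then $\|\nu(g)-\nu(\tilde g)\|\le2\|g-\tilde g\|/\kappa$ for every $\tilde g$. This is \cite[Lemma 4]{fzt}, and it is trivial for $\tilde g=0$. It settles FGM.

For PGM let $\omega_i$ be the distance between the $i$th iterates. Projection is nonexpansive, so
\[
\omega_0=0,\qquad\omega_{i+1}\le\omega_i+\frac{2\alpha}\kappa(\Lambda\omega_i+b),
\]
which gives $\omega_r\le Kb$. For WRM,
$\lambda\|\delta_w-\tilde\delta\|=\|G(\delta_w)-\tilde G(\tilde\delta)\|\le\Lambda\|\delta_w-\tilde\delta\|+b$.
\end{proof}

The next lemma is the classical double-sample argument for margin bounds \cite{bartlett}. We write $\widehat{\Pr}$ for the empirical distribution.

\begin{lemma}\label{lem:sym}
Consider a family of pairs of events $(\mathcal E,\mathcal E^+)$. Suppose that for any $2n$ samples $s_1,\dots,s_{2n}$ there are at most $\cN$ sets $T\subseteq\{1,\dots,2n\}$ such that every pair satisfies
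$\{i:s_i\in\mathcal E\}\subseteq T\subseteq\{i:s_i\in\mathcal E^+\}$ for one of them. Then with probability at least $1-\eta$, every pair satisfies
\[
\Pr(\mathcal E)\le\widehat{\Pr}(\mathcal E^+)+u,\qquad u=\sqrt{8\log(2\cN/\eta)/n}.
\]
\end{lemma}
\begin{proof}
Suppose that a pair violates the inequality. Since $nu^2\ge2$, Chebyshev's inequality shows that with probability at least $\frac12$ the frequency of $\mathcal E$ in an independent second sample exceeds $\widehat{\Pr}(\mathcal E^+)+u/2$. In that case some $T$ has more than $nu/2$ more elements in the second sample than in the first. Condition on the $2n$ points, and swap the $i$th points of the two samples independently with probability $\frac12$. By Hoeffding's inequality, each $T$ has such an excess with probability at most $e^{-nu^2/8}$. So a violation has probability at most $2\cN e^{-nu^2/8}=\eta$.
\end{proof}

We may assume $\gamma<2RP$, since otherwise $\widehat L_{\gamma,\kappa}=1$. Let $C_0\ge2$ be a large absolute constant. Assign to each triple $(w,\gamma,\kappa)$ the integers $j_k=\lceil d^2\log\|W_k\|\rceil$ and the integers $i_1,i_2\ge0$ for which
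\[
S\le\bar S:=2^{i_1}<2S,\qquad\frac\gamma{2C_0RP\cA}<\xi:=2^{-i_2}\le\frac\gamma{C_0RP\cA}.
\]
Fix these integers and consider the class of triples assigned to them.

Put $\bar s_k=e^{j_k/d^2}$, $\bar P_k=\bar s_1\cdots\bar s_k$ and $V_k=W_k/\bar s_k$. Let $\bar\epsilon=\epsilon$, or $\bar\epsilon=\bar P_d/\lambda$ for WRM. Let $\bar R=B+\bar\epsilon$ and $Z_k=\bar R\bar P_k$. Then
\[
f_w(x)=\bar R\bar P_d\,F(x/\bar R),
\]
where $F$ is a normalized network with $\sum_k\|V_k\|_F^2\le\bar S$. We have $\bar P_k\le e^{1/d}P_k$ and $\bar R\le e^{1/d}R$. So the quantities $\zeta,\Pi$ of Section \ref{sec:cover} are at most $e^2$ times those of $w$.

Given $2n$ samples, apply Theorem \ref{thm:cover} to the points $x_i/\bar R$, with $\varrho=\bar\epsilon/\bar R$ and whichever partition has the smallest bound. Let $w,\tilde w$ lie in one cell. By (\ref{eq:close}), the chain rule and the assumptions on $\ell$, the closeness hypotheses of Lemma \ref{lem:attack} hold at every sample with
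\[
a=\bar R\bar P_d\,\xi\le CRP\xi,\qquad b=CP\zeta\xi+Pa\le C'(P+R\Lambda)\xi .
\]
Hence $2(a+PKb)\le C_0RP\cA\,\xi\le\gamma$ if $C_0$ is large enough.

For each triple let $\mathcal E$ be the event counted by $L_0(f_w)$, and $\mathcal E^+$ the event counted by $\widehat L_{\gamma,\kappa}(f_w)$. For each cell let $T$ index the samples on which some network of the class in that cell has attacked margin at most $0$. If $w$ is in the cell, then $T$ contains all samples in $\mathcal E$. If a sample is outside $\mathcal E^+$, Lemma \ref{lem:attack} shows that all these networks have positive attacked margin on it, so it is not in $T$. Thus Lemma \ref{lem:sym} applies to the class.

Use it with failure probability $\eta\,2^{-i_1-i_2-2}\prod_k\frac1{3(1+|j_k|)^2}$. These probabilities sum to at most $\eta$ over all classes. We obtain, for all triples at once,
\[
L_0(f_w)\le\widehat L_{\gamma,\kappa}(f_w)+C\sqrt{(\log\cN+i_1+i_2+\Delta)/n}.
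\]
Now substitute the bounds of Theorem \ref{thm:cover} and $1/\xi\le2C_0RP\cA/\gamma$. When using (\ref{eq:entropy}) we may assume $\Gamma^4(RP\cA/\gamma)^2\le Cn$, since otherwise the asserted bound is trivial. Then $\log(n\Gamma/\xi)=O(\log n)$. Taking $\bar S$ in the minimum in (\ref{eq:entropy}), and noting that $i_1+i_2\le C\bar S/\xi^2$, proves Theorem \ref{thm:main}.

For Theorem \ref{thm:spec}, repeat the argument with the single value $\bar S=dh$, which bounds $S$ for every network. No index $i_1$ is then needed. Use (\ref{eq:entropy}) with $(\Gamma,q)=(\Pi,2^dm)$ and the second entry of the minimum. This bound does not involve $\bar S$, and it absorbs $i_2$. \qed

\subsection{Proof of Theorem \ref{thm:fgm}}\label{app:fgm}
Both lower bounds use the uniform distribution on finitely many inputs, all with label $1$, and the following standard fact.

\begin{lemma}\label{lem:shatter}
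Suppose that there are $N\ge2$ inputs, and that for every subset $T$ some network has attacked margin at most $0$ on $T$ and above $\gamma$ outside $T$. Then the gap is at least $\frac18\min\{1,\sqrt{N/n}\}$.
\end{lemma}
\begin{proof}
Let $T$ be the set of inputs sampled fewer than $n/N$ times. This shows that the gap is at least $\frac N{2n}\E|Y|$, where $Y$ is a centered $\mathrm{Binomial}(n,1/N)$ variable. Its variance $v$ is at least $n/(2N)$, and $\E Y^4\le3v^2+v$. By H\"older's inequality, $\E|Y|\ge v^{3/2}/(\E Y^4)^{1/2}\ge\frac12\min\{v,\sqrt v\}$.
\end{proof}

\paragraph{A common output layer.}
Let $\varphi(p)=\sigma(-p)+p$. This convex function is $0$ for $p\le0$ and $e^{-p}-1+p$ for $p\ge0$. On $[0,1]$ it satisfies $\varphi(p)\ge p^2/3$ and $\varphi'(p)\ge p/2$. The inputs will have coordinates $b$ and $t$, equal to $4$ and $0$ on the support. Within distance one of the support the network will output $(g,0)$, where
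\begin{equation}\label{eq:g}
g=a\,\frac{1-e^{-b}-e^{-4}b}{1-5e^{-4}}-\kappa_0t-\varphi(p).
\end{equation}
Here $0<a\le1$, and $p$ is a function of the input that does not involve $b$ and satisfies $|p|\le2$ and $\partial_tp\ge0$ on this region.

On the region $3\le b\le5$ and $|t|\le1$, so
\[
b=\sigma(b),\quad1-e^{-b}=-\sigma(-b),\quad t=\sigma(b+t)-\sigma(b),\quad p=\sigma(b+p)-\sigma(b).
\]
Thus $g$ is a linear combination, with bounded coefficients, of the five units $\sigma(\pm b)$, $\sigma(b+t)$, $\sigma(b+p)$ and $\sigma(-p)$.

For $\kappa_0\le1$ we have $|g|\le5$ and $|\partial_tg|\ge\kappa_0$. The loss gradient therefore has norm at least $\kappa_0/C_1$ for both labels, with $C_1$ absolute. Set $\kappa_0=C_1\kappa$, and take $c$ small enough that $\kappa_0\le1/800$ and $\gamma\le1/400$.

For label $1$ the margin is $g$, and the attack direction is $\nu(-\nabla g)$. At $b=4$ the first term of (\ref{eq:g}) equals $a$ and has zero derivative. Hence the attacks never change $b$.

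\paragraph{The FGM construction.}
Let $N=\lfloor(128\gamma\kappa_0)^{-2}\rfloor\ge16$ and $\tau=N^{-1/2}$. The inputs are $(b,t,u)\in\mathbb R^{2+N}$, and the support consists of the points $(4,0,e_i)$. Given $T$, let $v$ be the unit vector with $v[i]=\tau$ on $T$ and $v[i]=-\tau$ elsewhere. Put
\[
p=t+\langle v,u\rangle,\qquad a=\kappa_0+\varphi(1)+2\gamma .
\]
Since $p$ is linear and $|p|\le\tau+\sqrt2\le2$, this is a $\kappa$-regular problem with five hidden units.

If $i\notin T$, then $\varphi'(p)=0$ at the $i$th point, and FGM returns the unit vector $e_t$ along the coordinate $t$. The attacked margin is $a-\kappa_0-\varphi(1-\tau)\ge2\gamma$.

If $i\in T$, FGM returns $\cos\vartheta\,e_t+\sin\vartheta\,v$, where $\tan\vartheta=\varphi'(\tau)/(\kappa_0+\varphi'(\tau))$. As $0\le\vartheta\le\pi/4$,
\[
1-\cos\vartheta\le\tfrac12\sin\vartheta,\qquad\sin\vartheta\ge\tfrac12\tan\vartheta\ge\tfrac18\min\{1,\tau/\kappa_0\}\ge16\gamma .
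\]
At the attacked point $p\ge\cos\vartheta+\sin\vartheta\ge1+\frac12\sin\vartheta$. By convexity and $\varphi'(1)\ge\frac12$,
\[
g\le2\gamma+\kappa_0(1-\cos\vartheta)-\tfrac14\sin\vartheta\le2\gamma-\tfrac18\sin\vartheta\le0 .
\]
Lemma \ref{lem:shatter} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:pgm}}\label{app:pgm}
Use (\ref{eq:g}) with $a=1/200$. The hypothesis on $k$ is monotone in $\mu$, so for small $c$ we may replace $\mu$ by $\alpha/(16\kappa_0)\ge\alpha$. The inputs are $(b,t,s,u,u')\in\mathbb R^{3+2k}$, and the support consists of the $k^2$ points $x_{ij}=(4,0,0,e_i,e_j)$. For $M\in\{0,1\}^{k\times k}$ put
\[
l_j=\frac{u'[j]-(Mu)[j]}k,\qquad p=s+\frac1k\sum_{j=1}^k\varphi(l_j).
\]
We have $\|\nabla l_j\|\le\sqrt{k+1}/k\le\frac34$. Within distance one of the support, therefore, $|l_j|\le1$, $|p|\le2$, $p\ge s$ and $\|\nabla p\|\le2$.

The first hidden layer consists of $\sigma(b)$, $\sigma(b+t)$, $\sigma(b+s+\frac1k\sum_jl_j)$ and the $k$ units $\sigma(-l_j)$. Its matrix has bounded Frobenius norm, because $\sum_j\|\nabla l_j\|^2\le2$. The quantities $b$, $t$ and
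\[
p=\sigma\Bigl(b+s+\frac1k\sum_jl_j\Bigr)-\sigma(b)+\frac1k\sum_j\sigma(-l_j)
\]
are linear in these units, with coefficient vectors of bounded norm. The five units used for (\ref{eq:g}) form the second hidden layer. The problem is thus $\kappa$-regular, with $d=3$ and $h=2k+3$.

If $M[j,i]=1$, then $p=0$ at $x_{ij}$. Since $\varphi'(0)=0$ and $p$ does not involve $t$, PGM only ever changes $t$. The attacked margin is at least $a-\kappa_0>\gamma$.

If $M[j,i]=0$, then $p=\varphi(1/k)/k\ge1/(3k^3)$ at $x_{ij}$. Along the attack $s$ and $t$ stay nonnegative. The $s$-coordinate of the attack direction is at least
\[
\frac{\varphi'(p)}{\kappa_0+2\varphi'(p)}\ge\frac14\min\Bigl\{\frac p{\kappa_0},1\Bigr\},
\]
and the projection divides the perturbation by at most $1+\alpha$. Writing $s_\iota$ for the value of $s$ after $\iota$ steps, we get
\[
s_1\ge\frac{\alpha}{8k^3}\ge\frac{\mu\kappa_0}{k^3},\qquad
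s_{\iota+1}\ge\Psi(s_\iota),\qquad
\Psi(s)=\frac{s+\frac\alpha4\min\{s/\kappa_0,1\}}{1+\alpha}.
\]
The function $\Psi$ is increasing. For $0\le s\le\kappa_0$ it equals $\frac{1+4\mu}{1+\alpha}s\ge(1+\mu)s$. By the hypothesis on $k$, we have $s\ge\kappa_0$ from step $r-\lceil1/\alpha\rceil$ onward.

For $s\ge\kappa_0$ we have $\frac14-\Psi(s)=(\frac14-s)/(1+\alpha)$. Since $(1+\alpha)^{\lceil1/\alpha\rceil}\ge2$, it follows that $s_r\ge\frac18$. The attacked margin is at most
\[
a-\varphi(1/8)\le\frac1{200}-\frac1{192}<0 .
\]
As $M$ is arbitrary, Lemma \ref{lem:shatter} applies with $N=k^2$. \qed

\end{document}
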